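\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Eop}{\mathcal{E}_{\mathrm{op}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ls}{\lesssim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[A short proof of spectral recovery from noisy geometric graphs]{A Short Proof of Spectral Recovery\\ from Noisy Geometric Graphs}
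\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Brailovskaya, Cook and Poinelli on recovering a point cloud from the graph of thresholded inner products of its noisy points. The proof rests on two first-order Taylor expansions and the matrix Chernoff inequality, and uses no orthogonal polynomials, trace moments or spectral gap of the cloud. It gives a smaller error under weaker hypotheses. We also correct the statement: the algorithm recovers the \emph{centered} cloud, and the original inequality can fail when the centroid is far from the origin. We prove that inequality in every case in which it is true, and identify these cases exactly.
\end{abstract}

\maketitle

\section{Introduction}

A geometric graph keeps one bit about each pair of data points, and it is natural to ask how much of the data can be read off from its spectrum. Li and Schramm \cite{LS} studied this question for a mixture of two high-dimensional Gaussians. Brailovskaya, Cook and Poinelli \cite{BCP} replaced the two centers by a deterministic cloud $x_1,\dots,x_n\in\R^d$ of small numerical rank. Their main result, \cite[Theorem 2.5]{BCP}, bounds the operator norm error of a spectral estimate of the Gram matrix of the cloud.

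The proof in \cite{BCP} expands the edge indicator in Gegenbauer polynomials with random coefficients. It controls the higher-degree terms by the trace method of \cite{LS} (see also \cite{LMSY}), recovers the Gram matrix of the noisy points, and removes the noise with the Davis--Kahan theorem. A separate comparison of two graphs then passes from exact to numerical low rank.

A more recent line of work avoids the trace method for i.i.d.\ latent points. Kaushik, Romberg and Muthukumar \cite{KRM} bound kernel matrices by decoupling and the noncommutative Khintchine inequality. Mao and Muthukumar \cite{MM} combine this with a Hermite expansion to treat dense graphs on anisotropic Gaussian points. Fernandez and Zhu \cite{FZ} treat sparse graphs, including the model of \cite{LS}, using a Hoeffding decomposition, spherical harmonics, decoupling and the matrix Chernoff inequality.

In this note we start from the observation that the error allowed in \cite{BCP} is at least $n/d$, which is the size of the whole Gram matrix of the noise. So there is no need to recover the noisy points, or to expand the discontinuous indicator at all. Given one endpoint, the probability of an edge is a Gaussian tail, and we linearize this smooth function. The covariance of two edges at a common vertex is linearized in the same way. These two expansions compare the adjacency matrix directly with the clean Gram matrix, whatever its rank.

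The argument also shows that \cite[Theorem 2.5]{BCP} needs a correction. The algorithm discards the top eigenvector, and with it the centroid of the cloud. As printed, the theorem has no hypothesis on the centroid and is false (Remark \ref{rmk:counter}). Under exactly its hypotheses, we prove its bound for the centered cloud, and we give a necessary and sufficient condition for the printed bound (Corollary \ref{cor:BCP}).

The closest earlier argument is that of \cite{FZ}. From it and \cite{KRM} we take the plan of making the rows independent by conditioning, and from \cite{FZ} the use of matrix Chernoff on their Gram matrix. Our argument differs in three ways:
(i) the latent points need not be identically distributed;
(ii) the Hoeffding decomposition and the harmonic analysis of the kernel operator are replaced by a few lines based on Plackett's identity \cite{Plackett};
(iii) the decoupling theorem is replaced by repeated halving of the index set, a device familiar from triangular truncation \cite{KP}.
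In their setting, Fernandez and Zhu obtain sharper logarithmic factors and also recover the noisy points, which we do not attempt. Two other ingredients are known: entrywise linearization of smooth kernels goes back to El Karoui \cite{EK}, and spectral truncation without a gap is used, for example, in \cite{AM,MM}.

\subsection{Notation}
Throughout, $n$ is large and $L:=\log n$. We write $a\ls b$ or $a=O(b)$ if $|a|\le Cb$, where $C$ depends only on the implied constant in \eqref{assu:X} below. As in \cite{BCP}, $a\lessapprox b$ means $|a|\le bL^C$ for some constant $C$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The all-ones vector is $\one\in\R^n$, and
\[
H:=I_n-\tfrac1n\one\one^\T .
\]
For a matrix $M$, we write $M_J$ for its rows in $J$ and $M_{IJ}$ for its $I\times J$ block. If $M$ is symmetric, $\lambda_i(M)$ is its $i$-th largest eigenvalue. The \emph{Schur test} says that $\|M\|$ is at most the largest absolute row or column sum of $M$.

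Let $\phi$ be the standard Gaussian density and $\Psi(u):=\int_u^\infty\phi$. We use the standard Mills ratio bounds for $\phi/\Psi=-(\log\Psi)'$:
\begin{equation}\label{mills}
\frac{\phi(u)}{\Psi(u)}\le 1+|u|\quad(u\in\R),\qquad\qquad \frac{\phi(u)}{\Psi(u)}\ge\max(u,\tfrac12)\quad(u\ge0).
\end{equation}

\section{Model setup and results}

\subsection{The model}

\begin{defn}[Signal+Noise Graph Model \cite{BCP}]
Fix $x_1,\dots,x_n\in\R^d$ and $p\in(0,1)$. Let $y_i:=x_i+z_i$, where the $z_i\sim\mathcal N(0,\frac1dI_d)$ are independent. The graph $G$ on $[n]$ has adjacency matrix
\[
A_{ij}:=\ind(\langle y_i,y_j\rangle\ge\tau)\quad(i\ne j),\qquad A_{ii}:=0,
\]
where $\tau$ is determined by $\binom n2^{-1}\sum_{i<j}\E A_{ij}=p$.
\end{defn}

Let $X,Y,Z\in\R^{n\times d}$ have rows $x_i,y_i,z_i$. Let $\mu_1\ge\dots\ge\mu_d$ be the singular values of $X/\sqrt n$, and put
\[
\Sigma:=\tfrac1nX^\T X,\qquad s:=\Tr\Sigma=\sum_i\mu_i^2,\qquad \bar x:=\frac1n\sum_ix_i .
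\]
The rows of $HX$ are the centered points $x_i-\bar x$.

\subsection{Spectral embedding algorithm}
Let $\eta_0\ge\dots\ge\eta_{n-1}$ be the eigenvalues of $A$, with orthonormal eigenvectors $w_0,\dots,w_{n-1}$, and let $\hat p:=\binom n2^{-1}|E(G)|$. Given $k$, the algorithm of \cite{BCP} returns the $n\times k$ matrix $X_G$ with columns $\sqrt{\alpha(\hat p)\max(\eta_i,0)}\,w_i$ for $1\le i\le k$, where
\[
\alpha(\hat p):=\sqrt{\frac{2\pi}{d-k}}\exp\Big(\frac{d-k}{2d}\Psi^{-1}(\hat p)^2\Big).
\]
Thus
\begin{equation}\label{def:Bk}
X_GX_G^\T=\alpha(\hat p)B_k,\qquad B_k:=\sum_{i=1}^k\max(\eta_i,0)\,w_iw_i^\T .
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume that
\begin{gather}
L^8\le d<n,\qquad L^6/n\le p\le0.49,\label{assu:dp}\\
s\le\frac1{\sqrt d\,L^2},\qquad\max_i\|x_i\|^2\ls s,\qquad\mu_1\ge d^{-1/2}.\label{assu:X}
\end{gather}
Then with probability $1-O(n^{-10})$, for every $1\le k\le\sqrt d$,
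\[
\|HXX^\T H-X_GX_G^\T\|\ls L^2\cE+n\mu_{k+1}^2,\qquad\text{where}\quad
\cE:=\frac{n\mu_1}{\sqrt d}+n\sqrt d\,\mu_1^2s+\sqrt{\frac n{dp}}\,.
\]
\end{theorem}

The hypotheses of \cite[Theorem 2.5]{BCP} are the first two conditions in \eqref{assu:X}, together with
\begin{equation}\label{assu:BCP}
\omega(L^{16})\le d<n,\quad \omega(L^{18}/n)\le p\le 0.49,\quad\mu_k=\omega(d^{-1/2}),\quad\sum_{i>k}\mu_i^2=o\big(\min(d^{-1},p^3)\big).
\end{equation}
Its conclusion is that, with probability $1-O(n^{-10})$,
\begin{equation}\label{bd:BCP}
\|XX^\T-X_GX_G^\T\|\lessapprox\Eop:=\frac{n\mu_1}{\sqrt d}+\frac{\mu_1^2}{\mu_k^2}\bigg(n\sqrt d\,\mu_1^2s+\sqrt{\frac n{dp}}+\frac n{p\sqrt d}\Big(\sum_{i>k}\mu_i^2\Big)^{1/4}\bigg).
\end{equation}
Note that $\cE\le\Eop$: the factor $\mu_1^2/\mu_k^2$ and the last term are absent from $\cE$.

\begin{cor}[The theorem of \cite{BCP}, corrected]\label{cor:BCP}
Assume the hypotheses of \cite[Theorem 2.5]{BCP}, and set $b:=\sqrt n\,\|X\bar x\|$. With probability $1-O(n^{-10})$,
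\begin{gather}
\|HXX^\T H-X_GX_G^\T\|\le CL^2\cE\le CL^2\Eop,\label{bd:centered}\\
b-CL^2\cE\le\|XX^\T-X_GX_G^\T\|\le2b+CL^2\cE.\label{bd:twosided}
\end{gather}
Consequently, \eqref{bd:BCP} holds with probability $1-O(n^{-10})$ if and only if $b\lessapprox\Eop$. In particular it holds whenever $\|\bar x\|\lessapprox d^{-1/2}$.
\end{cor}

\begin{proof}
By \eqref{assu:BCP} we have $k/d\le k\mu_k^2\le s\le d^{-1/2}$ and $n\mu_{k+1}^2\le n/d\le\cE$. So Theorem \ref{thm:main} applies and gives \eqref{bd:centered}. Let $M:=XX^\T$ and $u:=\one/\sqrt n$, so that $\|Mu\|=b$. The matrix $M-HMH=uu^\T M+HMuu^\T$ maps $u$ to $Mu$, so its norm lies between $b$ and $2b$. This gives \eqref{bd:twosided}. For the last claim, use $b\le n\mu_1\|\bar x\|$.
\end{proof}

\begin{remark}[A condition on the centroid is needed]\label{rmk:counter}
Take $d=n-1$, $p=1/4$, $k=1$ and $x_i=c_id^{-3/8}e_1$ with any $c_i\in[1,2]$. All hypotheses of \cite[Theorem 2.5]{BCP} hold. But $\Eop$ has order $n^{1/8}$ and $b$ has order $n^{1/4}$, so \eqref{bd:BCP} fails by a power of $n$.

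This can be checked without Theorem \ref{thm:main}. Take $w_0$ entrywise nonnegative, by Perron--Frobenius. Since $X_G^\T w_0=0$ and $XX^\T\ge d^{-3/4}A$ entrywise,
\[
\|XX^\T-X_GX_G^\T\|\ge w_0^\T XX^\T w_0\ge d^{-3/4}\eta_0\ge d^{-3/4}(n-1)\hat p=d^{1/4}\hat p,
\]
and $\P(\hat p\ge1/8)\ge1/7$ because $\E\hat p=1/4$. The argument in \cite{BCP} uses centering tacitly in the proof of its Lemma 6.15, where weighted column sums of $X+Z$ are bounded as if their terms had mean zero.
\end{remark}

\begin{remark}[Randomly sampled clouds]
If the $x_i$ are drawn independently from a mean-zero law on the unit ball, the bounded differences inequality gives $\|\bar x\|\ls\sqrt{L/n}\le\sqrt{L/d}$ with probability $1-O(n^{-10})$. The condition on the centroid is therefore automatic for the mixture of \cite{LS} and for the spheres and nested spheres of \cite{BCP}.
\end{remark}

\section{Proof overview}

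From now on we assume \eqref{assu:dp} and \eqref{assu:X}. They give
\begin{equation}\label{small}
\sqrt d\,\mu_1^2\le\sqrt d\,s\le L^{-2},\qquad \mu_1^2\le s\le L^{-6},\qquad\frac nd\le\frac{n\mu_1}{\sqrt d}\le\cE .
\end{equation}
Theorem \ref{thm:main} follows from two propositions. The first is deterministic. It says that when $A$ is close to a constant matrix, discarding the top eigenvector amounts to centering.

\begin{prop}[Discarding the top eigenvector]\label{prop:det}
Suppose that $A=q\one\one^\T+N$ with $q>0$ and $\theta:=\|N\|/(nq)\le\frac12$. Then for every positive semidefinite $M$ and every $1\le k\le n-2$,
\[
\|HMH-B_k\|\le2\|N-M\|+16\,\theta\|N\|+\lambda_{k+1}(M).
\]
\end{prop}

The second contains all the probability. Set
\[
t:=\sqrt d\,\tau,\qquad q:=\Psi(t),\qquad\beta:=\sqrt d\,\phi(t).
\]

\begin{prop}[Linearization]\label{prop:lin}
We have
\begin{equation}\label{params}
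q=(1+o(1))p,\qquad0<t\ls\sqrt L,\qquad p\ls\phi(t)\ls p\sqrt L,
\end{equation}
and with probability $1-O(n^{-10})$,
\begin{equation}\label{bd:lin}
\|A-q\one\one^\T-\beta XX^\T\|\ls\beta L^2\cE .
\end{equation}
\end{prop}

The propositions are proved in Sections \ref{sec:det} and \ref{sec:lin}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event \eqref{bd:lin}, and let $N:=A-q\one\one^\T$ and $\theta:=\|N\|/(nq)$. Then $\|N\|\ls\beta(n\mu_1^2+L^2\cE)$, so \eqref{params} gives $\theta\ls\sqrt{dL}\,(\mu_1^2+L^2\cE/n)$. By \eqref{assu:dp} and \eqref{small},
\[
\sqrt d\,\cE/n=\mu_1+d\mu_1^2s+(np)^{-1/2}\le3L^{-3}.
\]
Using \eqref{small} again, we get
\begin{equation}\label{theta}
\theta\ls L^{-1/2},\qquad\theta\,n\mu_1^2\ls\sqrt L\,\big(n\sqrt d\,\mu_1^4+\cE\big)\ls\sqrt L\,\cE .
\end{equation}
Proposition \ref{prop:det} with $M=\beta XX^\T$ now yields
\begin{equation}\label{oracle}
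\|HXX^\T H-\beta^{-1}B_k\|\ls L^2\cE+n\mu_{k+1}^2 .
\end{equation}

It remains to replace $\beta^{-1}$ by $\alpha(\hat p)$. From $n(n-1)\hat p=\one^\T A\one=n^2q+\one^\T N\one$ we get $\hat p/q=1+O(\theta+1/n)$. In particular $0<\hat p<\frac12$, so $\hat t:=\Psi^{-1}(\hat p)$ is positive. Integrating the second bound in \eqref{mills} between $t$ and $\hat t$ gives $\frac12|\hat t^2-t^2|\le|\log(\hat p/q)|\ls\theta+1/n$. Since $k\le\sqrt d$,
\[
\alpha(\hat p)\beta=\sqrt{\frac d{d-k}}\exp\Big(\frac{\hat t^2-t^2}2-\frac{k\hat t^2}{2d}\Big)=1+O\Big(\theta+\frac L{\sqrt d}\Big).
\]
By \eqref{def:Bk},
\[
\|HXX^\T H-X_GX_G^\T\|\le\alpha(\hat p)\beta\,\|HXX^\T H-\beta^{-1}B_k\|+|\alpha(\hat p)\beta-1|\,n\mu_1^2 .
\]
The first term is bounded by \eqref{oracle}. The second is $O(\sqrt L\,\cE)$, by \eqref{theta} and $L\mu_1\le1$.
\end{proof}

\section{Proof of Proposition \ref{prop:det}}\label{sec:det}

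Let $u:=\one/\sqrt n$ and $Q:=I_n-w_0w_0^\T$. We have $\eta_0\ge u^\T Au\ge nq/2$ and $\eta_0Hw_0=HAw_0=HNw_0$. Hence
\[
\|Q-H\|=\|Qu\|=\|Hw_0\|\le2\theta,
\]
since all three norms equal the sine of the angle between $u$ and $w_0$. Now consider
\[
B:=\sum_{i\ge1}\eta_iw_iw_i^\T=QAQ=nq\,(Qu)(Qu)^\T+QNQ .
\]
It satisfies $\|B-HNH\|\le4nq\theta^2+2\|Q-H\|\|N\|\le8\theta\|N\|$, and so
\[
\|B-HMH\|\le\varepsilon:=\|N-M\|+8\theta\|N\| .
\]
The matrix $HMH$ is positive semidefinite and has the same eigenvalues as $M^{1/2}HM^{1/2}\preceq M$. By Weyl's inequality, $\eta_{n-1}\ge-\varepsilon$ and $\eta_{k+1}\le\lambda_{k+1}(B)\le\lambda_{k+1}(M)+\varepsilon$. Every nonzero eigenvalue of $B-B_k$ is some $\eta_i$ with $\eta_i<0$ or $i>k$. Therefore $\|B-B_k\|\le\lambda_{k+1}(M)+\varepsilon$, and the triangle inequality finishes the proof. \qed

\section{Proof of Proposition \ref{prop:lin}}\label{sec:lin}

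\subsection{Setup and parameter estimates}
For all $i,j\in[n]$ define
\[
v_j:=\frac{y_j}{\|y_j\|},\qquad t_{ij}:=\frac{t-\sqrt d\,\langle x_i,y_j\rangle}{\|y_j\|},\qquad P_{ij}:=\Psi(t_{ij}).
\]
These depend on the noise only through $z_j$. For $i\ne j$,
\begin{equation}\label{halfspace}
A_{ij}=\ind\big(\langle\sqrt d\,z_i,v_j\rangle\ge t_{ij}\big),\qquad\text{so that}\qquad\E[A_{ij}\mid z_j]=P_{ij}.
\end{equation}

For $J\subseteq[n]$, let $\Omega_J$ be the event that, for all $i\in[n]$ and $j,l\in J$,
\[
|\langle z_j,z_l\rangle-\delta_{jl}|\le C\sqrt{L/d},\qquad|\langle x_i,z_j\rangle|\le C\sqrt{sL/d},\qquad\|Z_J\|\le C\sqrt{n/d}.
\]
It depends only on $Z_J$ and contains $\Omega:=\Omega_{[n]}$. For large $C$ we have $\P(\Omega^c)\le n^{-12}$. Indeed, the three bounds follow from Bernstein's inequality \cite[Theorem 2.8.1]{Ver}, the Gaussian tail bound, and the norm bound for Gaussian matrices \cite[Theorem 4.4.5]{Ver}, together with a union bound. On $\Omega_J$, \eqref{assu:X} and \eqref{small} give, for the same indices,
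\begin{equation}\label{good}
\langle y_j,y_l\rangle=\delta_{jl}+O(\sqrt{L/d}),\qquad\sqrt d\,|\langle x_i,y_j\rangle|\ls L^{-2},\qquad\|Y_J\|\ls\sqrt n\,\mu_1 .
\end{equation}

The first estimate forces $|t|\ls\sqrt L$. Otherwise $G$ would be empty throughout $\Omega$ or complete throughout $\Omega$, and $p$ would be within $n^{-12}$ of $0$ or $1$. Hence on $\Omega_{\{j\}}$, for every $i$,
\begin{equation}\label{tij}
t_{ij}=t-\sqrt d\,\langle x_i,y_j\rangle+O(L/\sqrt d)=t+O(L^{-2}).
\end{equation}
By \eqref{mills}, $\log\Psi$ is $O(\sqrt L)$-Lipschitz on $[t-1,t+1]$, and clearly so is $\log\phi$. Thus on $\Omega_{\{j\}}$, uniformly in $i$ and $j$,
\begin{equation}\label{flat}
P_{ij}=(1+o(1))q,\qquad\phi(u)\le2\phi(t)\quad\text{for all $u$ between $t$ and $t_{ij}$}.
\end{equation}
Taking expectations and averaging over $i<j$ gives $p=(1+o(1))q+O(n^{-12})$. So $q=(1+o(1))p<\frac12$ and $t>0$. The rest of \eqref{params} follows from \eqref{mills}.

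\subsection{The conditional mean}

\begin{lemma}\label{lem:mean}
On $\Omega$ we have $\|P-q\one\one^\T-\beta XX^\T\|\ls\beta L\cE$.
\end{lemma}

\begin{proof}
Since $\Psi'=-\phi$ and $\Psi''(u)=u\phi(u)$, Taylor's theorem and \eqref{flat} give
\[
P_{ij}=q+\phi(t)\Big(t-t_{ij}+O\big(\sqrt L\,(t-t_{ij})^2\big)\Big).
\]
By \eqref{tij}, $(t-t_{ij})^2\ls d\langle x_i,x_j\rangle^2+sL+L^2/d\ls d\langle x_i,x_j\rangle^2+d^{-1/2}$. Using \eqref{tij} for the linear term too,
\[
|P_{ij}-q-\beta\langle x_i,y_j\rangle|\ls\beta L\big(d^{-1}+\sqrt d\,\langle x_i,x_j\rangle^2\big).
\]
The right side is symmetric in $i$ and $j$, and $\sum_j\langle x_i,x_j\rangle^2=\|Xx_i\|^2\ls n\mu_1^2s$. The Schur test therefore gives $\|P-q\one\one^\T-\beta XY^\T\|\ls\beta L\cE$. Finally, $\|XY^\T-XX^\T\|\le\|X\|\|Z\|\ls n\mu_1/\sqrt d\le\cE$.
\end{proof}

\subsection{The fluctuations}
By \eqref{halfspace}, a row of $A$ records which of several nearly orthogonal half-spaces contain one Gaussian vector. The next lemma bounds the covariance of such a row.

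\begin{lemma}\label{lem:cov}
Let $g\sim\mathcal N(0,R)$, where $R$ has unit diagonal. Suppose that $T\ge2$, that $|a_j|\le T$ for all $j$, and that $|R_{jl}|\le T^{-2}$ for $j\ne l$. Then the covariance matrix $K$ of the indicators $\ind(g_j\ge a_j)$ satisfies
\[
\|K\|\ls\max_j\Psi(a_j)+T^2\|R\|\max_j\phi(a_j)^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi_r$ be the joint density of two standard Gaussians with correlation $r$. For $|a|,|a'|\le T$ and $|r|\le T^{-2}$,
\[
\frac{\phi_r(a,a')}{\phi(a)\phi(a')}=\frac1{\sqrt{1-r^2}}\exp\bigg(\frac{2raa'-r^2(a^2+a'^2)}{2(1-r^2)}\bigg)=1+O(T^2|r|).
\]
Integrating the identity $\partial_r\phi_r=\partial_a\partial_{a'}\phi_r$ of \cite{Plackett} over the quadrant $[a_j,\infty)\times[a_l,\infty)$, and then over $r$, gives for $j\ne l$
\[
K_{jl}=\int_0^{R_{jl}}\phi_r(a_j,a_l)\,dr=\phi(a_j)\phi(a_l)\big(R_{jl}+O(T^2R_{jl}^2)\big).
\]
Thus $K=\diag(K_{jj})+D(R-I+F)D$, where $D:=\diag(\phi(a_j))$ and $|F_{jl}|\ls T^2R_{jl}^2$. Since $R^2\preceq\|R\|R$, we have $\sum_lR_{jl}^2=(R^2)_{jj}\le\|R\|$. So $\|F\|\ls T^2\|R\|$ by the Schur test. To conclude, note that $K_{jj}\le\Psi(a_j)$ and $\|R-I\|\le\|R\|$.
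\end{proof}

\begin{fact}[Matrix Chernoff inequality {\cite[Theorem 1.1]{Tropp}}]\label{fact:chernoff}
Let $S_i$ be finitely many independent positive semidefinite $m\times m$ random matrices with $\|S_i\|\le\kappa$, and let $\sigma:=\|\sum_i\E S_i\|$. For every positive $h\ge6\sigma$,
\[
\P\Big(\Big\|\sum_iS_i\Big\|\ge h\Big)\le m\,(e\sigma/h)^{h/\kappa}\le m\,2^{-h/\kappa}.
\]
\end{fact}

\begin{lemma}\label{lem:block}
Fix disjoint sets $I,J\subset[n]$. With probability $1-O(n^{-12})$ we have $\|(A-P)_{IJ}\|\ls\beta\sqrt L\,\cE$.
\end{lemma}

\begin{proof}
Let $\xi_i$, $i\in I$, be the rows of $(A-P)_{IJ}$, and put $S_i:=\xi_i\xi_i^\T\,\ind(\|\xi_i\|^2\le14np)$.

We first check that the truncation is harmless. Given $z_j$, on $\Omega_{\{j\}}$, the degree of $j$ is a sum of independent Bernoulli variables with means $P_{ij}\le2p$. By Fact \ref{fact:chernoff} with $m=1$, it exceeds $12np$ with probability at most $2^{-12np}$. So with probability $1-O(n^{-12})$, the event $\Omega$ holds and all degrees are at most $12np$. In that case $\|\xi_i\|^2\le\sum_{j\in J}(A_{ij}+P_{ij})\le14np$ for all $i\in I$, and hence $\|(A-P)_{IJ}\|^2=\|\sum_iS_i\|$.

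Now condition only on $Z_J$, and suppose that $\Omega_J$ holds. By \eqref{halfspace}, the $\xi_i$ are independent and centered. The Gaussian vector $(\langle\sqrt d\,z_i,v_j\rangle)_{j\in J}$ has covariance $R=(\langle v_j,v_l\rangle)_{j,l\in J}$. By \eqref{good}, we have $\|R\|\ls\|Y_J\|^2\ls n\mu_1^2$, and $|R_{jl}|\ls\sqrt{L/d}=o(1/L)$ for $j\ne l$. Apply Lemma \ref{lem:cov} with $a_j=t_{ij}$ and $T=t+2\ls\sqrt L$. Since $0\preceq S_i\preceq\xi_i\xi_i^\T$, it gives, together with \eqref{flat},
\[
\big\|\E[S_i\mid Z_J]\big\|\le\big\|\E[\xi_i\xi_i^\T\mid Z_J]\big\|\ls p+L\,\phi(t)^2n\mu_1^2 .
\]
By Fact \ref{fact:chernoff} with $\kappa=14np$, with conditional probability at least $1-n^{-12}$,
\[
\Big\|\sum_iS_i\Big\|\ls L\big(np+\phi(t)^2n^2\mu_1^2\big)\ls L\beta^2\Big(\frac n{dp}+\frac{n^2\mu_1^2}d\Big)\le L\beta^2\cE^2 .
\]
The middle step uses $\beta^2=d\,\phi(t)^2$ and $p\ls\phi(t)$.
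\end{proof}

\subsection{Conclusion of the proof}
Let $E:=A-q\one\one^\T-\beta XX^\T$. By Lemmas \ref{lem:mean} and \ref{lem:block} and a union bound, with probability $1-O(n^{-10})$ all the $n-1$ corner blocks
\[
E_{IJ},\qquad I=\{1,\dots,m\},\quad J=\{m+1,\dots,n\},
\]
have norm $O(\beta L\cE)$. Split any interval $U\subseteq[n]$ into a left half $V$ and a right half $W$. Since $E$ is symmetric,
\[
\|E_{UU}\|\le\max\big(\|E_{VV}\|,\|E_{WW}\|\big)+\|E_{VW}\|,
\]
and $E_{VW}$ is a submatrix of a corner block. Starting from $U=[n]$, we reach single indices after at most $\lceil\log_2n\rceil$ halvings. Hence
\[
\|E\|\le\max_i|E_{ii}|+O(\beta L^2\cE).
\]
Finally, $|E_{ii}|=q+\beta\|x_i\|^2\ls p\le\sqrt{np}\ls\beta\cE$ by \eqref{assu:X} and \eqref{params}. This proves \eqref{bd:lin}. \qed

\end{document}
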